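# An Elementary Proof of the Oracle Inequality for Laguerre Deconvolution with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the model $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative and the law of $Y$ is known only through an auxiliary sample. Comte and Mabon (2017) proved an oracle inequality for a penalized Laguerre estimator of the density of $X$, using concentration inequalities for random matrices and for suprema of empirical processes. We give a short proof which needs neither. The estimated operator is an average of matrices representing translations. These matrices are contractions, and they send the coefficients of a density to those of another density. The scalar inequalities of Markov, Hoeffding and Bernstein are then enough. The proof covers the original penalty constants, gives an explicit leading constant, and does not require the noise density to be bounded.

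**Keywords:** convolution model, Laguerre basis, unknown operator, model selection, oracle inequality.

**Mathematics Subject Classification:** primary 62G07; secondary 62N02.

## 1. INTRODUCTION

Suppose that we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where the $X_i$ have density $f$, the $Y_i$ have density $g$, and all these variables are independent and nonnegative. Both densities are unknown, and a second sample of size $n_0$ is drawn from $g$. The problem is to estimate $f$ without knowing its smoothness.

On the real line, Neumann [12] handled an unknown noise by inverting its empirical characteristic function above a cutoff. Adaptive versions are due to Comte and Lacour [5] and to Kappus and Mabon [9]. On the half-line, the Laguerre basis turns convolution into a triangular Toeplitz system. This was used by Comte et al. [3] in regression, and by Mabon [11] and Dussap [7] in density estimation with known $g$. Vareschi [13] treated regression with a kernel observed in Gaussian noise, by thresholding the coefficients one at a time.

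For the present model, Comte and Mabon [6] estimate the matrix $\mathbf G_m$ of the system, invert the estimate with a cutoff, and choose the dimension $m$ by penalization. Their main result, Theorem 4.1 of [6], is an oracle inequality. Its proof, the only one we know of, combines a matrix Bernstein inequality, a matrix moment inequality, a perturbation theorem, a matrix version of Neumann's lemma, and an empirical process bound taken from [11].

We obtain the theorem without these tools. As noted in [6], the estimate $\widehat{\mathbf G}_m$ is an average of matrices $\mathbf K_m(Y_i')$. There, the centered summands are bounded in norm by $2\sqrt2\,m$. We use instead that $\mathbf K_m(y)$ represents translation by $y$. The proof then rests on three observations.

- The norm of $\mathbf K_m(y)$ is at most $1$, so that $\mathbb E\|\widehat{\mathbf G}_m-\mathbf G_m\|_{\rm op}^2\le m/n_0$. This is the only matrix estimate we need, and we use it only at deterministic dimensions.
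- At the selected dimension, the matrix error acts on a single vector, the coefficients of $f$. A translate of $f$ is a density, so its coefficients are bounded, and Hoeffding's inequality applies to each coordinate.
- All the nonzero estimators are truncations of one series. The logarithms already present in the penalty pay for a union bound over its coordinates.

Several ingredients are borrowed. The translation identity is the classical addition formula for Laguerre polynomials, and the Laguerre representation of a delay is used in system identification [8]. The commutation of triangular Toeplitz matrices, which underlies the second observation, is recorded in [13]. Combining the cutoff with the identity for a difference of inverses comes from [12] and [6]. Our two-case comparison of nested estimators is in the spirit of Lepskii [10].

The paper is organized as follows. Section 2 describes the basis and the estimators. Section 3 bounds their error, and Section 4 states the oracle inequality. Section 5 contains final comments. The proofs are gathered in Section 6, and the textbook inequalities they use are stated in Section 7.

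## 2. ESTIMATION PROCEDURE

### 2.1. Model and Notation

The data are
$$Z_i=X_i+Y_i\quad(1\le i\le n),\qquad Y'=(Y'_1,\dots,Y'_{n_0}).$$
The variables $X_i,Y_i,Y_i'$ are independent and nonnegative, with densities $f,g,g$ respectively. We take $n,n_0\ge2$ and write $N=n\wedge n_0$. Our only assumption is

**(A)** $f\in\mathbb L^2(\mathbb R^+)$, and the density $h=f\star g$ of $Z_1$ is bounded.

Since $\|h\|_\infty\le\|g\|_\infty$, the hypotheses of [6] imply (A). We set $H=\|h\|_\infty\vee1$.

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R^+)$ and $|\cdot|$ for the Euclidean norm. The operator and Frobenius norms of a matrix are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. Coordinates are numbered from $0$.

### 2.2. Laguerre Basis and Translations

Let $L_j$ be the Laguerre polynomials. The functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. For $x\ge0$ and $|z|<1$ they satisfy (see [1, Chapter 22])
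$$|\varphi_j(x)|\le\sqrt2,\qquad F(x,z):=\sum_{j\ge0}\varphi_j(x)z^j=\frac{\sqrt2}{1-z}\exp\Big(-x\,\frac{1+z}{1-z}\Big).\tag{2.1}$$
Let $\mathcal S_m$ be the span of $\varphi_0,\dots,\varphi_{m-1}$, and let $f_m$ be the orthogonal projection of $f$ on $\mathcal S_m$. Put $\Phi_m={}^t(\varphi_0,\dots,\varphi_{m-1})$. With $\varphi_j=0$ for $j<0$, define
$$[\mathbf K_m(y)]_{i,j}=2^{-1/2}\big(\varphi_{i-j}(y)-\varphi_{i-j-1}(y)\big),\qquad 0\le i,j<m.$$
This matrix is lower triangular, with diagonal entries $e^{-y}$.

**Lemma 2.1.** *For all $x,y\ge0$,*
$$\Phi_m(x+y)=\mathbf K_m(y)\Phi_m(x)\qquad\text{and}\qquad\|\mathbf K_m(y)\|_{\rm op}\le1.$$

The penalty involves deterministic numbers $\tau_m$, about which we require only
$$\tau_m\ge1\vee\sum_{j<m}\mathbb E\varphi_j^2(Z_1).\tag{2.2}$$
Two choices are made in [6]. The first is $\tau_m=2m$, which satisfies (2.2) by (2.1). The second, when $\mathbb EZ_1^{-1/2}<\infty$, is $\tau_m=c^\star\sqrt m$. Here $c^\star$ is an unspecified constant large enough to bound the sum in (2.2), and we take it to be at least $1$.

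The existence of $c^\star$ is due to Comte and Genon-Catalot [4], and it is derived in [6] from the Askey–Wainger estimates. Our proof uses only (2.2), but for completeness we give a direct argument for this fact too.

**Lemma 2.2.** *For $x>0$, $|\Phi_m(x)|^2\le2\sqrt{2m/x}$. Hence $c^\star=1\vee2\sqrt2\,\mathbb EZ_1^{-1/2}$ is admissible.*

### 2.3. Projection Estimators

The first $m$ coefficients of $f$ and of $h$ form the vectors $\vec f_m=\mathbb E\Phi_m(X_1)$ and $\vec h_m=\mathbb E\Phi_m(Z_1)$. By Lemma 2.1 and independence, $\vec h_m=\mathbf G_m\vec f_m$ with $\mathbf G_m=\mathbb E\mathbf K_m(Y_1)$. The empirical versions are
$$\hat{\vec h}_m=\frac1n\sum_{i=1}^n\Phi_m(Z_i),\qquad\widehat{\mathbf G}_m=\frac1{n_0}\sum_{i=1}^{n_0}\mathbf K_m(Y_i').$$
Both $\mathbf G_m$ and $\widehat{\mathbf G}_m$ are lower triangular contractions with positive diagonal. They are therefore invertible, and their inverses have operator norm at least $1$. For $k\le m$, their inverses of order $k$ are the upper left blocks of those of order $m$.

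Let $\check f_m\in\mathcal S_m$ have coefficient vector $\widehat{\mathbf G}_m^{-1}\hat{\vec h}_m$. By triangularity, $\check f_k$ is the projection of $\check f_m$ on $\mathcal S_k$ whenever $k\le m$. The estimator of [6] is $\tilde f_m=\check f_m\mathbf 1_{\Delta_m}$, where
$$\Delta_m=\big\{m\log(m\vee2)\,\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}^2\le n_0\big\}.\tag{2.3}$$
We also write $\widetilde{\mathbf G}_m^{-1}=\widehat{\mathbf G}_m^{-1}\mathbf 1_{\Delta_m}$.

**Remark.** The threshold in [6] is written $\sqrt{n_0/(m\log m)}$. This agrees with (2.3) for $m\ge2$ and is undefined for $m=1$. We complete the definition with $\log(m\vee2)$, as in [13]. Some cutoff at $m=1$ is necessary, because the risk can otherwise be infinite (Section 6.4).

## 3. STUDY OF THE $\mathbb L^2$ ERROR

Put $D_m=\|\widehat{\mathbf G}_m-\mathbf G_m\|_{\rm op}$. The next lemma contains all we need about the matrix error.

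**Lemma 3.1.** *For every $m\ge1$, we have $\mathbb ED_m^2\le m/n_0$. Moreover, for $\bullet\in\{{\rm op},{\rm F}\}$,*
$$\|\widehat{\mathbf G}_m^{-1}\|_\bullet\le\big(1+D_m\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}\big)\|\mathbf G_m^{-1}\|_\bullet.\tag{3.1}$$

For an $m\times m$ matrix $\mathbf A$, we define one variance term for each sample:
$$V_m(\mathbf A)=\frac{H\log n}{n}\big(\tau_m\|\mathbf A\|_{\rm op}^2\wedge\|\mathbf A\|_{\rm F}^2\big),\qquad W_m(\mathbf A)=\frac{m\log n_0}{n_0}\|\mathbf A\|_{\rm op}^2.$$
Let $d$ be the largest integer such that $d\log d\le N$. Then
$$d\le N,\qquad d\log n=d\log d+d\log(n/d)\le2n.\tag{3.2}$$

**Proposition 3.2.** *Under* (A), *there are events $\Omega_1,\Omega_2$ with*
$$\mathbb P(\Omega_1^c\mid Y')\le4/n^2,\qquad\mathbb P(\Omega_2^c)\le2/n_0^2,$$
*such that on $\Omega=\Omega_1\cap\Omega_2$, for all $1\le k\le d$,*
$$\|\check f_k-f_k\|^2\le810\,V_k(\widehat{\mathbf G}_k^{-1})+15\,W_k(\widehat{\mathbf G}_k^{-1}).$$

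This bound involves the estimated inverse, as does the penalty below. We shall therefore never have to compare $\widehat{\mathbf G}_k^{-1}$ with $\mathbf G_k^{-1}$ uniformly in $k$.

## 4. MODEL SELECTION AND ORACLE INEQUALITY

Fix any $m_{\max}\ge1$, and consider the collections
$$\widehat{\mathcal M}=\big\{1\le m\le m_{\max}:\ m\log m\,\|\widetilde{\mathbf G}_m^{-1}\|_{\rm op}^2\le N\big\},$$
$$\mathcal M=\big\{1\le m\le m_{\max}:\ 4m\log m\,\|\mathbf G_m^{-1}\|_{\rm op}^2\le N\big\}.$$
Both contain $1$. For constants $\alpha,\beta$, set
$$\widehat{\rm pen}(m)=\alpha V_m(\widetilde{\mathbf G}_m^{-1})+\beta W_m(\widetilde{\mathbf G}_m^{-1}),\qquad{\rm pen}(m)=\alpha V_m(\mathbf G_m^{-1})+\beta W_m(\mathbf G_m^{-1}),$$
and select
$$\widehat m\in\operatorname*{argmin}_{m\in\widehat{\mathcal M}}\big\{-\|\tilde f_m\|^2+\widehat{\rm pen}(m)\big\}.$$

**Theorem 4.1.** *Under* (A), *for all $\alpha\ge1080$ and $\beta\ge20$,*
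$$\mathbb E\|f-\tilde f_{\widehat m}\|^2\le70\inf_{m\in\mathcal M}\big\{\|f-f_m\|^2+{\rm pen}(m)\big\}+\frac{100\,e^{\|f\|^2}}{n\wedge n_0}.$$

This contains Theorem 4.1 of [6]. Indeed, the procedure of that paper corresponds to
$$m_{\max}=C\lfloor n/\log n\rfloor\wedge\lfloor n_0/\log n_0\rfloor,\qquad\alpha=2\kappa_1\mathfrak C,\qquad\beta=8\kappa_2(\|g\|_\infty\vee1),$$
where $\mathfrak C\ge4$. Our conditions hold as soon as $\kappa_1\ge135$ and $\kappa_2\ge5/2$, and so for the values $196$ and $5/2$ given there. The deterministic penalty of [6] has $2m$ in place of $\tau_m$. It is at least as large as ours, since $\|\mathbf A\|_{\rm F}^2\le m\|\mathbf A\|_{\rm op}^2$.

As in [6], the constant in the remainder depends on $\|f\|$. A few more lines remove the remainder altogether.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1,*
$$\mathbb E\|f-\tilde f_{\widehat m}\|^2\le1500\inf_{m\in\mathcal M}\big\{\|f-f_m\|^2+{\rm pen}(m)\big\}.$$

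## 5. CONCLUDING REMARKS

The quantity $\|g\|_\infty$ enters the penalty of [6] through the matrix concentration bounds, and it must then be estimated. Theorem 4.1 shows that it can be omitted. The deterministic bound $m_{\max}$ plays no role either, because the constraint defining $\widehat{\mathcal M}$ already limits the dimension of every nonzero estimator.

Our argument relies on the factors $\log n$ and $\log n_0$ in the penalty of [6]. It does not decide whether they can be removed.

## 6. PROOFS

### 6.1. Proof of Lemma 2.1

By (2.1), $F(x+y,z)=2^{-1/2}(1-z)F(y,z)F(x,z)$. Equating the coefficients of $z^0,\dots,z^{m-1}$ gives the identity. For $v\in\mathbb R^m$, orthonormality then yields
$$|{}^t\mathbf K_m(y)v|^2=\int_0^\infty\langle v,\mathbf K_m(y)\Phi_m(x)\rangle^2dx=\int_y^\infty\langle v,\Phi_m(x)\rangle^2dx\le|v|^2.\qquad\square$$

### 6.2. Proofs of the Results of Section 3

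**Proof of Lemma 3.1.** Summing the variances of the entries and using Lemma 2.1, we get
$$\mathbb ED_m^2\le\mathbb E\|\widehat{\mathbf G}_m-\mathbf G_m\|_{\rm F}^2\le\frac1{n_0}\mathbb E\|\mathbf K_m(Y_1')\|_{\rm F}^2\le\frac m{n_0}.$$
Inequality (3.1) follows from $\|\mathbf{AB}\|_\bullet\le\|\mathbf A\|_{\rm op}\|\mathbf B\|_\bullet$ and the identity
$$\widehat{\mathbf G}_m^{-1}=\big(\mathbf I+\widehat{\mathbf G}_m^{-1}(\mathbf G_m-\widehat{\mathbf G}_m)\big)\mathbf G_m^{-1}.\qquad\square$$

**Proof of Proposition 3.2.** Put $\xi=\hat{\vec h}_d-\vec h_d$ and $\eta=\widehat{\mathbf G}_d\vec f_d-\vec h_d$. Let $\xi^{(k)}$ and $\eta^{(k)}$ consist of their first $k$ coordinates. By triangularity,
$$\|\check f_k-f_k\|^2=\big|\widehat{\mathbf G}_k^{-1}(\xi^{(k)}-\eta^{(k)})\big|^2\le5\,\big|\widehat{\mathbf G}_k^{-1}\xi^{(k)}\big|^2+\tfrac54\,\big|\widehat{\mathbf G}_k^{-1}\eta^{(k)}\big|^2.\tag{6.1}$$

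(i) *The main sample.* Let $\psi$ be a function and $v>0$ a number such that $\mathbb E\psi^2(Z_1)\le v$ and $\|\psi\|_\infty\le\sqrt{2dv}$. Apply Bernstein's inequality with $b=2\sqrt{2dv}$ and $t=9\sqrt{v\log n/n}$. By (3.2) we have $bt\le36v$, so
$$\mathbb P\bigg[\Big(\frac1n\sum_{i=1}^n\psi(Z_i)-\mathbb E\psi(Z_1)\Big)^2>\frac{81v\log n}{n}\bigg]\le2e^{-(81/26)\log n}\le\frac2{n^3}.\tag{6.2}$$
Condition on $Y'$, and let $r_0,\dots,r_{d-1}$ be the rows of $\widehat{\mathbf G}_d^{-1}$. By orthonormality and (2.1), inequality (6.2) applies to each of the $2d$ pairs
$$(\psi,v)=\big(\langle r_j,\Phi_d\rangle,\ H|r_j|^2\big),\qquad(\psi,v)=\big(\varphi_j,\ \mathbb E\varphi_j^2(Z_1)+1/d\big),\qquad j<d.$$
Let $\Omega_1$ be the event that none of these $2d$ deviations occurs. Then $\mathbb P(\Omega_1^c\mid Y')\le4d/n^3\le4/n^2$. On $\Omega_1$, summing over $j<k$ gives
$$\big|\widehat{\mathbf G}_k^{-1}\xi^{(k)}\big|^2=\sum_{j<k}\langle r_j,\xi\rangle^2\le\frac{81H\log n}{n}\|\widehat{\mathbf G}_k^{-1}\|_{\rm F}^2,\qquad|\xi^{(k)}|^2\le\frac{81(\tau_k+1)\log n}{n}.$$
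Since $\tau_k\ge1$ and $H\ge1$, these two bounds give $|\widehat{\mathbf G}_k^{-1}\xi^{(k)}|^2\le162\,V_k(\widehat{\mathbf G}_k^{-1})$.

(ii) *The noise sample.* By Lemma 2.1,
$$\widehat{\mathbf G}_d\vec f_d=\frac1{n_0}\sum_{i=1}^{n_0}\int_0^\infty\Phi_d(x+Y_i')f(x)\,dx.$$
The summands are i.i.d. with mean $\vec h_d$. Their coordinates lie in $[-\sqrt2,\sqrt2]$, because $f$ is a density. Hoeffding's inequality therefore gives $\mathbb P(|\eta_j|>t)\le2e^{-n_0t^2/4}$. Hence the event
$$\Omega_2=\Big\{\max_{j<d}\eta_j^2\le\frac{12\log n_0}{n_0}\Big\}$$
satisfies $\mathbb P(\Omega_2^c)\le2d/n_0^3\le2/n_0^2$. On $\Omega_2$ we have $|\widehat{\mathbf G}_k^{-1}\eta^{(k)}|^2\le12\,W_k(\widehat{\mathbf G}_k^{-1})$.

Inserting (i) and (ii) in (6.1) ends the proof. $\square$

### 6.3. Proof of Theorem 4.1

We begin with a deterministic lemma.

**Lemma 6.1.** *Let $P,Q$ be orthogonal projections in $\mathbb L^2(\mathbb R^+)$, the range of one containing that of the other. Suppose that $u\in\mathbb L^2(\mathbb R^+)$ and $p,q\ge0$ satisfy*
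$$\|P(u-f)\|^2\le\tfrac34p,\qquad\|Q(u-f)\|^2\le\tfrac34q,\qquad-\|Qu\|^2+q\le-\|Pu\|^2+p.$$
*Then $\|f-Qu\|^2\le43\|f-Pf\|^2+6p$.*

*Proof.* Write $a=\|f-Pf\|$ and $s=\|Q(u-f)\|$.

If $P$ has the larger range, then $\|Pu-Qu\|^2=\|Pu\|^2-\|Qu\|^2\le p$. Hence
$$\|f-Qu\|^2=a^2+\|P(f-u)+Pu-Qu\|^2\le a^2+4p.$$
If $Q$ has the larger range, then
$$\tfrac43s^2\le q\le p+\|(Q-P)u\|^2\le p+(a+s)^2\le p+7a^2+\tfrac76s^2.$$
Thus $s^2\le6p+42a^2$, and we conclude from $\|f-Qu\|^2\le a^2+s^2$. $\square$

Fix $m\in\mathcal M$ and put $\gamma=\|\mathbf G_m^{-1}\|_{\rm op}$. Since $\tau_m\ge1$ and $\|\mathbf G_1^{-1}\|_{\rm op}\le\gamma\le\|\mathbf G_m^{-1}\|_{\rm F}$, we have ${\rm pen}(1)\le{\rm pen}(m)$.

Let $\mathcal A$ be the set of $k\in\widehat{\mathcal M}$ for which $\Delta_k$ holds. Every $k\in\mathcal A$ satisfies $k\le d$, because $\|\widehat{\mathbf G}_k^{-1}\|_{\rm op}\ge1$.

**Step 1: two consequences of Lemma 3.1.** For every $k$, (3.1) and the cutoff (2.3) give
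$$\widehat{\rm pen}(k)\le\Big(1+D_k\sqrt{\frac{n_0}{k\log2}}\Big)^2{\rm pen}(k).$$
By Minkowski's inequality,
$$\mathbb E\,\widehat{\rm pen}(k)\le\big(1+1/\sqrt{\log2}\big)^2{\rm pen}(k)\le5\,{\rm pen}(k).\tag{6.3}$$
Next, we claim that
$$\mathbb P(m\notin\mathcal A)\le\frac{4m\gamma^2}{n_0}\le\frac{{\rm pen}(m)}{5\log n_0}.\tag{6.4}$$
The second inequality holds because $\beta\ge20$. For the first, we may assume that $4m\gamma^2\le n_0$. If $\gamma D_m\le1/2$, then (3.1) gives $\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}\le2\gamma$. Together with $m\in\mathcal M$, and with $4\gamma^2\le n_0$ when $m=1$, this implies $m\in\mathcal A$. Finally, $\mathbb P(\gamma D_m>1/2)\le4m\gamma^2/n_0$ by Markov's inequality.

**Step 2: the risk on $\Omega$.** For $k\in\widehat{\mathcal M}$, let $\Pi_k$ be the projection on $\mathcal S_k$ if $k\in\mathcal A$, and let $\Pi_k=0$ otherwise. With $u=\check f_d$, we have $\tilde f_k=\Pi_ku$. On $\Omega$, Proposition 3.2 and the conditions on $\alpha,\beta$ give
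$$\|\Pi_k(u-f)\|^2\le\tfrac34\,\widehat{\rm pen}(k)\qquad\text{for all }k\in\widehat{\mathcal M}.$$
So Lemma 6.1 applies with $(Q,q)=(\Pi_{\widehat m},\widehat{\rm pen}(\widehat m))$ and $(P,p)=(\Pi_k,\widehat{\rm pen}(k))$, for any $k\in\widehat{\mathcal M}$. Choose $k=m$ if $m\in\mathcal A$, and $k=1$ otherwise. On $\Omega$, this gives
$$\|f-\tilde f_{\widehat m}\|^2\le43\|f-f_m\|^2+43\|f\|^2\mathbf 1_{m\notin\mathcal A}+6\,\widehat{\rm pen}(m)+6\,\widehat{\rm pen}(1).$$
By (6.3), the last two terms have total expectation at most $60\,{\rm pen}(m)$.

**Step 3: the risk on $\Omega^c$.** Let $B=\max_{k\in\widehat{\mathcal M}}k\|\widetilde{\mathbf G}_k^{-1}\|_{\rm op}^2$, which depends only on $Y'$. Since $|\hat{\vec h}_k|^2\le2k$,
$$\|f-\tilde f_{\widehat m}\|^2\le2\|f\|^2+4B.$$
The cutoff gives $B\le2n_0$. We also have $B\le2n+n\,\widehat{\rm pen}(1)/100$: use the definition of $\widehat{\mathcal M}$ for $k\ge2$, and that of the penalty for $k=1$. Apply the first bound on $\Omega_2^c$, and the second on $\Omega_1^c$ after conditioning on $Y'$. With (6.3), we obtain
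$$\mathbb E[B\mathbf 1_{\Omega^c}]\le\frac4{n_0}+\frac4{n^2}\Big(2n+\frac n{20}\,{\rm pen}(m)\Big)\le\frac{12}N+\frac{{\rm pen}(m)}{10}.$$

**Conclusion.** Since $\mathbb P(\Omega^c)\le6/N^2$, Steps 2 and 3 yield
$$\mathbb E\|f-\tilde f_{\widehat m}\|^2\le43\|f-f_m\|^2+61\,{\rm pen}(m)+\frac{48}N+\|f\|^2\Big(43\,\mathbb P(m\notin\mathcal A)+\frac{12}{N^2}\Big).\tag{6.5}$$
The inequality $x\le e^x$ at $x=\|f\|^2-\log n_0$ gives $\|f\|^2\le\log n_0+e^{\|f\|^2}/n_0$. So by (6.4),
$$\|f\|^2\,\mathbb P(m\notin\mathcal A)\le\frac{{\rm pen}(m)}5+\frac{e^{\|f\|^2}}{n_0}.$$
The right-hand side of (6.5) is thus at most
$$43\|f-f_m\|^2+70\,{\rm pen}(m)+\frac{97\,e^{\|f\|^2}}N.$$
As $m\in\mathcal M$ was arbitrary, Theorem 4.1 is proved. $\square$

### 6.4. Complements

Nothing in this subsection is used in the proof of Theorem 4.1.

**Proof of Lemma 2.2.** Laguerre's differential equation [1, Chapter 22] can be written
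$$-(t\varphi_j')'+t\varphi_j=(2j+1)\varphi_j.$$
Let $p=\sum_{j<m}c_j\varphi_j$ with $|c|=1$. Integration by parts gives $\int_0^\infty t\,p'(t)^2dt\le\sum_j(2j+1)c_j^2\le2m$. By the Cauchy–Schwarz inequality,
$$p(x)^2=-2\int_x^\infty p\,p'\le\frac2{\sqrt x}\Big(\int_0^\infty t\,p'(t)^2dt\Big)^{1/2}\le2\sqrt{2m/x}.$$
The supremum of the left-hand side over $c$ is $|\Phi_m(x)|^2$. $\square$

**Proof of Proposition 4.2.** Keep the notation of Section 6.3. We first show that
$$\mathbb P(m\notin\mathcal A)\le216\,\gamma^2/n_0.$$
For $m\le54$, this follows from (6.4). For $m\ge55$ we have $\log m\ge4$. Then $16m\gamma^2\le n_0$, and Lemma 3.1 gives $\gamma\,\mathbb ED_m\le1/4$. By Lemma 2.1, changing one $Y_i'$ changes $D_m$ by at most $2/n_0$, so ${\rm Var}(D_m)\le2/n_0$ by Theorem 7.3. Step 1 and Chebyshev's inequality now give
$$\mathbb P(m\notin\mathcal A)\le\mathbb P(\gamma D_m>1/2)\le32\gamma^2/n_0.$$

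By (2.1), $\|f\|^2\le\|f-f_m\|^2+2m$. Also $m\le d\le N$, since $\gamma\ge1$. Therefore
$$\|f\|^2\,\mathbb P(m\notin\mathcal A)\le\|f-f_m\|^2+32\,{\rm pen}(m),\qquad\frac{12\|f\|^2}{N^2}\le3\|f-f_m\|^2+\frac{24}N.$$
Finally, ${\rm pen}(m)\ge{\rm pen}(1)\ge20\log2/N\ge13/N$. Hence (6.5) is at most $89\|f-f_m\|^2+1443\,{\rm pen}(m)$. $\square$

**Necessity of a cutoff at $m=1$.** Suppose that $\Delta_1$ is replaced by the whole sample space. Take $f(x)=e^{-x}$ and $g(y)=(1+y)^{-2}$. Choose $n,n_0$ so large that
$$\varepsilon:=\frac{\alpha H\log n}n+\frac{\beta\log n_0}{n_0}<1.$$
The event $\{\hat{\vec h}_1>1,\ \min_iY_i'>y\}$ has probability $c(1+y)^{-n_0}$, where $c>0$ does not depend on $y$. On this event, $\|\widehat{\mathbf G}_k^{-1}\|_{\rm op}\ge e^y$ for all $k$.

For large $y$, every $k\ge2$ is then cut off and has criterion $0$, whereas $k=1$ has criterion $\widehat{\mathbf G}_1^{-2}\big(\varepsilon-|\hat{\vec h}_1|^2\big)<0$. So $\widehat m=1$ on this event, and
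$$\mathbb E\|\tilde f_{\widehat m}\|^2\ge c\,e^{2y}(1+y)^{-n_0}.$$
Letting $y\to\infty$ shows that the risk is infinite. $\square$

## 7. USEFUL RESULTS

The following inequalities are proved in [2, Chapters 2 and 3]. Here $U_1,\dots,U_\ell$ are i.i.d. real random variables, $\bar U$ is their average, and $t>0$.

**Theorem 7.1** (Hoeffding). *If $|U_1|\le b$, then*
$$\mathbb P\big(|\bar U-\mathbb EU_1|>t\big)\le2\exp\Big(-\frac{\ell t^2}{2b^2}\Big).$$

**Theorem 7.2** (Bernstein). *If $|U_1-\mathbb EU_1|\le b$ and ${\rm Var}(U_1)\le v$, then*
$$\mathbb P\big(|\bar U-\mathbb EU_1|>t\big)\le2\exp\Big(-\frac{\ell t^2}{2v+2bt/3}\Big).$$

**Theorem 7.3** (Efron–Stein; used only for Proposition 4.2). *If changing one argument changes the measurable function $T$ by at most $c$, then ${\rm Var}\,T(U_1,\dots,U_\ell)\le\ell c^2/2$.*

## REFERENCES

1. M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions* (Dover, New York, 1964).
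2. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence* (Oxford Univ. Press, 2013).
3. F. Comte, C.-A. Cuenod, M. Pensky, and Y. Rozenholc, "Laplace Deconvolution on the Basis of Time Domain Data and Its Application to Dynamic Contrast-Enhanced Imaging", J. Roy. Statist. Soc., Ser. B **79**, 69–94 (2017).
4. F. Comte and V. Genon-Catalot, "Laguerre and Hermite Bases for Inverse Problems", J. Korean Statist. Soc. **47**, 273–296 (2018).
5. F. Comte and C. Lacour, "Data-Driven Density Estimation in the Presence of Additive Noise with Unknown Distribution", J. Roy. Statist. Soc., Ser. B **73**, 601–627 (2011).
6. F. Comte and G. Mabon, "Laguerre Deconvolution with Unknown Matrix Operator", Math. Methods Statist. **26** (4), 237–266 (2017).
7. F. Dussap, "Anisotropic Multivariate Deconvolution Using Projection on the Laguerre Basis", J. Statist. Plann. Inference **215**, 23–46 (2021).
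8. E. Hidayat and A. Medvedev, "Laguerre Domain Identification of Continuous Linear Time-Delay Systems from Impulse Response Data", Automatica **48**, 2902–2907 (2012).
9. J. Kappus and G. Mabon, "Adaptive Density Estimation in Deconvolution Problems with Unknown Error Distribution", Electron. J. Statist. **8** (2), 2879–2904 (2014).
10. O. V. Lepskii, "On a Problem of Adaptive Estimation in Gaussian White Noise", Theory Probab. Appl. **35**, 454–466 (1990).
11. G. Mabon, "Adaptive Deconvolution on the Nonnegative Real Line", Scand. J. Statist. **44**, 707–740 (2017).
12. M. H. Neumann, "On the Effect of Estimating the Error Density in Nonparametric Deconvolution", J. Nonparametric Statist. **7** (4), 307–330 (1997).
13. T. Vareschi, "Noisy Laplace Deconvolution with Error in the Operator", J. Statist. Plann. Inference **157–158**, 16–35 (2015); arXiv:1303.7437.
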